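# Bounded Sums of Independent Stationary Fields Converge Locally Uniformly, with an Exact Test for Poisson Kernel Expansions

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X=\sum\xi_n$ be a pointwise convergent series of independent, measurable, real random fields with stationary increments. We prove that if $X$ is almost surely bounded on one set of positive measure, then the series almost surely converges uniformly on compact sets. Suprema are essential suprema, and no continuity, symmetry or moments are assumed. Without stationarity, a bounded series on a finite measure space still converges uniformly outside a non-random set of arbitrarily small measure. We deduce that a Poisson integral with stationary increments and a locally bounded kernel is either unbounded on every open set or the locally uniform limit of its truncations. For square integrable superpositions of translates and dilates of one mildly regular pulse, with bounded amplitudes, an explicit necessary and sufficient condition on the Lévy measure decides which case occurs.

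## 1 Introduction

Let $\tilde N$ be a compensated Poisson random measure on $(-1,1)\times\Omega$, and put
$$X^\epsilon_t=\iint_{\{|u|<\epsilon\}\times\Omega}K(t,\omega)\,u\,\tilde N(du\,d\omega).$$
This is the error made when the jumps smaller than $\epsilon$ are discarded from $X=X^1$. Li, Pillai & Wolpert (2010) asked which kernels $K$ give
$$\lim_{\epsilon\to0}\mathbb P\Big(\sup_{t\in[0,1]}|X_t^\epsilon|>\delta\Big)=0\qquad\text{for all }\delta>0.\tag{1}$$
They proved (1) for kernels that are Hölder in $t$ of order above $1/2$, with a square integrable Hölder constant.

If the retained part $X-X^\epsilon$ is bounded, then (1) forces $X$ to be bounded. We show that for stationary fields with bounded kernels this necessary condition is sufficient, however irregular the kernel is.

Results of this kind are classical for continuous summands. Belyaev (1961) treated stationary Gaussian processes, Billard (1963) random Fourier series, and Cambanis, Nolan & Rosiński (1990) infinitely divisible processes with continuous kernels. The theorem of Itô & Nisio (1968) gives uniform convergence when the sum is already known to be continuous, and Basse-O'Connor & Rosiński (2013) proved the càdlàg analogue. In the nonseparable space $L^\infty$ the Itô–Nisio theorem is false. Our main result says that stationarity restores it.

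It remains to decide when $X$ is bounded. Marcus & Pisier (1984) did this for harmonizable stable processes, and Marcus & Rosiński (2005) gave general sufficient conditions. Bednorz & Martynek (2022) reduced the general problem to finding a decomposition into a part controlled by chaining and an absolutely convergent part. We give an explicit test for the kernel expansions that motivated (1). Besov regularity of such expansions was studied by Abramovich, Sapatinas & Silverman (2000) and Wolpert, Clyde & Tu (2011).

Section 2 contains the main result, and Section 3 examines its hypotheses. Section 4 treats Poisson integrals, and Section 5 proves the test.

## 2 Main Result

A *field* on a measure space $(T,\mu)$ is a jointly measurable real process. Independent fields are realised on separate factors of a product probability space. We write
$$\|Y\|_E=\operatorname*{ess\,sup}_{t\in E}|Y_t|,\qquad \hat Y=Y-Y',$$
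where $Y'$ is an independent copy of $Y$.

Let $0<\mu(E)<\infty$. By Fubini's theorem, almost every sequence $(t_k)$ sampled independently from $\mu|_E/\mu(E)$ satisfies $\|Y\|_E=\sup_k|Y_{t_k}|$ a.s. One sequence therefore serves for countably many fields, and the law of $\|Y\|_E$ depends only on finite-dimensional distributions. For a stochastically continuous field on an open subset of $\mathbb R^d$, this norm is the ordinary supremum of a separable version.

We may thus use the following standard facts (Ledoux & Talagrand, 1991, Chapters 2 and 6). Here $S_n=\xi_1+\dots+\xi_n$ has independent summands and converges to $X$ in probability at each point.

- **Lévy:** if the summands are symmetric, then $\mathbb P(\sup_n\|S_n\|_E>r)\le2\,\mathbb P(\|X\|_E>r)$.
- **Ottaviani:** if $\|X-S_n\|_E\to0$ in probability, then it does so a.s.
- **Symmetrization:** every field $Y$ satisfies
$$\inf_{t\in E}\mathbb P(|Y_t|\le\delta)\cdot\mathbb P(\|Y\|_E>2\delta)\le\mathbb P(\|\hat Y\|_E>\delta).\tag{2}$$

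Let $G$ be a second countable locally compact group, for instance $\mathbb R^d$, with identity $e$ and left Haar measure $|\cdot|$. A field $Y$ on $G$ has *stationary increments* if the law of $(Y_{wt}-Y_w)_{t\in G}$ does not depend on $w$. Stationary fields have this property.

**Theorem 1.** *Let $\xi_n$ be independent fields on a finite measure space $(T,\mu)$, whose partial sums $S_n$ converge in probability at each point to a field $X$. Suppose that $\|X\|_T<\infty$ a.s. Then for every $\eta>0$ there is a non-random set $E$ with $\mu(T\setminus E)<\eta$ such that $\|X-S_n\|_E\to0$ a.s.*

**Theorem 2.** *Let $\xi_n$ be independent fields on $G$ with stationary increments, whose partial sums $S_n$ converge in probability at each point to a field $X$. Suppose that $\|X\|_F<\infty$ a.s. for some Borel set $F$ with $|F|>0$. Then $\|X-S_n\|_U\to0$ a.s. for every compact $U\subset G$.*

**Remark 1.** Egorov's theorem, applied to each path, gives only a random exceptional set. The point of Theorem 1 is that the set can be fixed in advance, so that it can then be translated. The idea of stacking excursions on nested sets goes back to Belyaev and Billard. We use sets of positive measure where continuity would supply neighbourhoods.

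*Proof of Theorem 1.* By Lévy's inequality,
$$\sup_n\|\hat S_n\|_T<\infty\quad\text{a.s.}\tag{3}$$
For measurable $B\subset T$, the zero–one law shows that
$$c(B)=\limsup_{m,n\to\infty}\|\hat S_m-\hat S_n\|_B$$
is a.s. constant. Clearly $c(B\cup B')=\max\{c(B),c(B')\}$.

Fix $\delta>0$. We claim that every set $F$ of positive measure contains a set $B$ of positive measure with $c(B)\le2\delta$. Suppose not. Then for every $n$ and every $B\subset F$ of positive measure, there is a.s. some $m>n$ with $\|\hat S_m-\hat S_n\|_B>\delta$. By Fubini's theorem this remains true when $B$ depends on the first $n$ summands.

Start with $\tau_0=0$ and $B_0=F$, and define recursively
$$\tau_{k+1}=\min\{m>\tau_k:\|\hat S_m-\hat S_{\tau_k}\|_{B_k}>\delta\},\qquad D_k=\hat S_{\tau_{k+1}}-\hat S_{\tau_k}.$$
Call step $k$ a success if $B_k\cap\{D_k>\delta\}$ has positive measure. In that case take this set as $B_{k+1}$, and otherwise put $B_{k+1}=B_k$. All the $\tau_k$ are finite stopping times.

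At least one of the sets $B_k\cap\{\pm D_k>\delta\}$ has positive measure. Reversing the signs of all summands after $\tau_k$ preserves their conditional law, leaves $\tau_{k+1}$ unchanged, and reverses $D_k$. Hence each step succeeds with conditional probability at least $1/2$, and arbitrarily long runs of successes occur a.s. A run of length $L$ starting at step $k$ gives
$$\hat S_{\tau_{k+L}}-\hat S_{\tau_k}>L\delta\quad\text{on }B_{k+L}.$$
This contradicts (3) and proves the claim.

A maximal disjoint family of sets of positive measure with $c\le2\delta$ is countable. By the claim it covers almost all of $T$. Taking finite unions, we find sets $E_k$ with $c(E_k)\le1/k$ and $\mu(T\setminus E_k)<\eta2^{-k-1}$, for $k\ge1$. Their intersection $E$ has $c(E)=0$. So $\hat S_n$ is a.s. Cauchy in $L^\infty(E)$, and its limit must be $\hat X$.

Finally, apply Egorov's theorem to the non-random functions $t\mapsto\mathbb E(|X_t-S_n(t)|\wedge1)$. After removing a further set of measure less than $\eta/2$, they tend to zero uniformly on $E$. By (2), $\|X-S_n\|_E\to0$ in probability, and hence a.s. ∎

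*Proof of Theorem 2.* We first record an averaging inequality. If $E,U$ are compact and $|E|>0$, then every field $Y$ satisfies
$$\mathbb P(\|Y\|_U>\delta)\le\frac1{|E^{-1}|}\int_{UE^{-1}}\mathbb P(\|Y\|_{wE}>\delta)\,dw.\tag{4}$$
Indeed, for $B=U\cap\{|Y|>\delta\}$,
$$\int_{UE^{-1}}|B\cap wE|\,dw=\int_B|tE^{-1}|\,dt=|B|\,|E^{-1}|.$$
The integrand on the left is at most $|B|$. If $|B|>0$, it is therefore positive on a set of measure at least $|E^{-1}|$. Taking expectations gives (4).

We may assume that $F$ is compact. Put $R_n=X-S_n$. Theorem 1 and inner regularity give a compact $E\subset F$ with $|E|>0$ and $\|R_n\|_E\to0$ a.s. Since $R_n$ has stationary increments, $\|R_n-R_n(w)\|_{wE}$ has the law of $\|R_n-R_n(e)\|_E$. Thus $\|R_n\|_{wE}\to0$ in probability for every $w$. By (4) and dominated convergence, $\|R_n\|_U\to0$ in probability, and hence a.s. ∎

## 3 Sharpness of the Hypotheses

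*Stationarity cannot be dropped.* Let $\varphi_n$, $n\ge3$, be tent functions of height one with disjoint supports in the circle. Let $P_n$ be independent Poisson variables with means $\log n$, and put
$$\xi_n=\frac{P_n-\log n}{\log n}\,\varphi_n.$$
For $x>1$ we have $\mathbb P(P_n>x\log n)=n^{-(x\log x-x+1)+o(1)}$. The Borel–Cantelli lemmas give $\limsup\|\xi_n\|=\exp(1)-1$ a.s. The sum is thus bounded, but the series does not converge uniformly. This also shows that the exceptional set in Theorem 1 is needed.

*Conditional independence is not enough.* Rotate all the fields in this example by one independent uniform angle. They become stationary and are independent given the angle, while their norms are unchanged.

*Null sets must be ignored.* Let $\theta_n$ be independent and uniform on the circle. The stationary fields $\mathbf 1_{\{t=\theta_n\}}$ have a sum bounded by one, although each has pointwise supremum one.

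## 4 Application: Compensated Poisson Integrals

Let $N$ be a Poisson random measure on a $\sigma$-finite space $(Z,\nu)$. Let $K:G\times Z\to\mathbb R$ be measurable, with $\int (K(t,z)^2\wedge1)\,\nu(dz)<\infty$ for each $t$. Put $[x]=\max(-1,\min(x,1))$, and for measurable $A\subset Z$ define
$$X_t^A=\int_A[K(t,z)]\,\tilde N(dz)+\int_A\big(K(t,z)-[K(t,z)]\big)\,N(dz),\qquad X=X^Z.$$
We take measurable versions depending only on $N|_A$. When $|K|\le1$, this is the usual compensated integral.

An *exhaustion* is any sequence of measurable sets $A_n\uparrow Z$. Problem (1) concerns $z=(u,\omega)$, the kernel $uK(t,\omega)$, and $A_n=\{|u|\ge\epsilon_n\}$, with $u=0$ omitted from $Z$.

**Theorem 3.** *Suppose that each $K(\cdot,z)$ is locally bounded, and that $X$, or merely $\hat X$, has stationary increments. Then exactly one of the following holds.*

**(I)** *For every compact $U$ and every exhaustion, almost surely $\|X\|_U<\infty$ and $\|X-X^{A_n}\|_U\to0$.*

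**(II)** *For every Borel set $F$ with $|F|>0$, almost surely $\|X\|_F=\infty$.*

The truncations $X^{A_n}$ need not have stationary increments. We deal with this by showing that uniform convergence is a property of the law of $\hat X$. The Gaussian counterpart of the next lemma is in Dudley (1967).

**Lemma 1.** *For any kernel $K$ as above, with no stationarity assumed, and any compact $E$, the following are equivalent:*

1. *$\|\hat X^{Z\setminus A_n}\|_E\to0$ in probability for some exhaustion with all $\nu(A_n)<\infty$;*
2. *$\mathbb P(\|\hat X\|_E<\delta)>0$ for every $\delta>0$;*
3. *$\|\hat X^{Z\setminus A_n}\|_E\to0$ in probability for every exhaustion.*

*Proof.* Write $\hat R_n=\hat X^{Z\setminus A_n}$. If $\nu(A_n)<\infty$, then with positive probability neither copy of $N$ has a point in $A_n$. This event is independent of $\hat R_n$, and on it $\hat X=\hat R_n$. So 1 implies 2.

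Assume 2. Condition the event $\{\|\hat X\|_E<\delta\}$ on the points of both copies in $A_n$. By martingale convergence, the conditional probabilities tend to one a.s. on that event. Hence there are non-random functions $y_n$ with $\mathbb P(\|y_n+\hat R_n\|_E<\delta)\to1$. By symmetry the same holds for $y_n-\hat R_n$. The triangle inequality then gives $\mathbb P(\|\hat R_n\|_E<\delta)\to1$, which is 3. Clearly 3 implies 1. ∎

*Proof of Theorem 3.* Consider the pseudometric
$$\Delta(s,t)=\Big(\int\big(|K(s,z)-K(t,z)|^2\wedge1\big)\,\nu(dz)\Big)^{1/2}.$$
It is determined by the Lévy measure of $\hat X_s-\hat X_t$, so it is left invariant. It is measurable. It is also separable, because $K$ is measurable with respect to a countably generated $\sigma$-field on $Z$. Countably many translates of any $\Delta$-ball $B$ about $e$ therefore cover $G$, so $|B|>0$. By the Steinhaus–Weil theorem, $B^{-1}B$ is a neighbourhood of $e$. Thus $\Delta$ is continuous.

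If $\nu(A)<\infty$, then $X^A$ is a finite sum of functions $K(\cdot,z)$, minus the function $\int_A[K(\cdot,z)]\,\nu(dz)$. The latter is continuous, since its increments are at most $2\nu(A)^{1/2}\Delta(s,t)$. In particular $X^A$ is locally bounded.

Suppose that (II) fails. Then $\mathbb P(\|X\|_F<\infty)>0$ for some compact $F$ with $|F|>0$. This is a tail event along any exhaustion by sets of finite measure, so its probability is one. Theorem 1 gives a compact $E$ with $|E|>0$ on which property 1 of Lemma 1 holds.

Subtracting $K(w,z)$ from the kernel, for fixed $w$, affects neither property 1 nor property 3. Hence property 2 holds for $\hat X-\hat X_e$ on $E$. By stationarity of the increments, it holds for $\hat X-\hat X_w$ on $wE$. So property 3 holds for $\hat X$ on every $wE$.

Now take any exhaustion and put $R_n=X^{Z\setminus A_n}$. By (4), $\|\hat R_n\|_U\to0$ in probability. To remove the symmetrization, let
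$$\sigma_n(t)^2=\int_{Z\setminus A_n}(K(t,z)^2\wedge1)\,\nu(dz).$$
The functions $\sigma_n$ are $\Delta$-Lipschitz and decrease to zero. By Dini's theorem they do so uniformly on $U$. Also $\mathbb P(|R_n(t)|>\delta)\le(1+\delta^{-2})\sigma_n(t)^2$. Now (2) gives $\|R_n\|_U\to0$ in probability, and hence a.s. Choosing sets $A_n$ of finite measure shows that $\|X\|_U<\infty$ a.s. ∎

Rosiński (1989) showed that kernels inherit path properties from their processes. Theorem 3 gives a converse.

**Corollary 1.** *In case (I) of Theorem 3, let $U$ be compact. Let $\mathcal V$ be a closed subspace of $L^\infty(U)$ containing the continuous functions and every $K(\cdot,z)$. Then $X\in\mathcal V$ a.s.*

*Moreover, a Poisson integral on $\mathbb R$ with stationary increments and càdlàg kernel either has a càdlàg version or is a.s. unbounded on every interval.*

*Proof.* If $\nu(A_n)<\infty$, the description above shows that $X^{A_n}\in\mathcal V$. In the second assertion these fields are càdlàg, so their supremum and essential supremum distances agree on open intervals. In case (I) they therefore converge locally uniformly to a càdlàg version of $X$. ∎

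## 5 Application: An Exact Test for Kernel Expansions

Let $f:\mathbb R^d\to\mathbb R$ be Borel and not almost everywhere zero. Assume that, for some $\alpha\in(0,2]$,
$$|f(x)|\le(1+|x|)^{-d},\qquad \int\sup_{|y|\le h}|f(x+y)-f(x)|^2\,dx\le Ch^\alpha\quad(0<h\le1).\tag{5}$$
Up to a constant factor, this includes the Gaussian, Laplace, one-sided exponential and Haar kernels, and indicators of convex bodies.

Let $\rho(du\,d\lambda)$ be any measure on $\{0<|u|\le1\}\times(0,\infty)$ with $\int u^2\lambda^{-d}\,d\rho<\infty$. Let $N$ have intensity $\rho(du\,d\lambda)\,dx$, and consider the stationary field
$$X_t=\int u\,f(\lambda(t-x))\,\tilde N(du\,d\lambda\,dx).\tag{6}$$
We call each Poisson point a *pulse*. Put $\ell_j=\exp(2^j)$ and $n_j=\ell_j^{1/16}$. *Block $j$* consists of the pulses with $\ell_j\le\lambda<\ell_{j+1}$. For $0\le i<j$ define
$$H(i,j)=\inf\big\{v\ge0:\ \rho(|u|>v,\ \ell_i\le\lambda<\ell_j)\le n_i\big\}.$$
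For $j\ge0$ put $H_j=H(j,j+1)$ and
$$\Gamma_j=\inf\Big\{v>0:\ \int_{\text{block }j,\ |u|\le H_j}\big(\cosh(2^ju/v)-1\big)\lambda^{-d}\,d\rho\le2^j\Big\}.$$
The quantity $H$ measures the height of rare pulses, and $\Gamma$ measures the combined effect of the others.

**Theorem 4.** *Under these assumptions, the field (6) is in case (I) if and only if*
$$\sum_j\Gamma_j<\infty\qquad\text{and}\qquad\sum_kH(j_k,j_{k+1})<\infty\ \text{ for all integers }0\le j_0<j_1<\cdots.\tag{7}$$
*If $\rho(|u|\ge\epsilon)<\infty$ for every $\epsilon>0$, then (7) is also equivalent to (1), with the essential supremum over the unit cube.*

**Remark 2.** Condition (7) does not involve $f$. It holds whenever $\int u^2\,d\rho<\infty$, since then $H(i,j)\le Cn_i^{-1/2}$ and $\Gamma_j\le C2^jn_j^{-1/2}$. For comparison, the proposition of Li, Pillai & Wolpert needs a Hölder pulse and $\int_{\lambda\ge1}u^2\lambda^{a}\,d\rho<\infty$ for some $a>1$.

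For finer examples, let $u=h(\lambda)$ with $h$ positive and nonincreasing, and give $\lambda\ge\ell_0$ the density $\lambda^{s-1}$. Then $H(i,j)\le h(\ell_i)$, and the following estimates hold for large indices.

- If $s=d$, then $c2^jh(\ell_{j+1})\le\Gamma_j\le C2^jh(\ell_j)$. The test becomes $\int^\infty h(\lambda)\,d\lambda/\lambda<\infty$.
- If $0<s<d$, then $\Gamma_j\le Ch(\ell_j)$, and $H(i,i+L)\ge h(\ell_{i+L})$ for a fixed $L$. The test becomes $\int^\infty h(\lambda)\,d\lambda/(\lambda\log\lambda)<\infty$.
- If $s=0$, then $H(i,j)=0$ when $2^j-2^i\le n_i$, and $H(i,j)\ge h(\ell_j)$ otherwise. So $\Gamma_j=0$, and the first $j$ with $H(i,j)>0$ has $\exp(n_i)<\ell_j\le\exp(\ell_i)$. The test becomes $\sum_kh(x_k)<\infty$, where $x_0=\ell_0$ and $x_{k+1}=\exp x_k$.

The first and third examples show that neither half of (7) can be omitted.

We need two lemmas. From now on $\|\cdot\|$ is the essential supremum over $U=[0,1)^d$. The first lemma uses the adaptive truncation of Ossiander (1987).

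**Lemma 2.** *Let $Y_t=\int K(t,z)\,\tilde N(dz)$ be square integrable, with $|K|\le b$. Let $o_k(t,z)$ be the oscillation of $K(\cdot,z)$ on the dyadic cube of side $2^{-k}$ containing $t$. Suppose that, for some $\beta>0$ and integer $p\ge1$, we have $\int o_k(t,z)^2\,d\nu\le2^{-4\beta k}$ for all $t$ and all $k\ge p$. Then for every $\theta>0$,*
$$\mathbb E\|Y\|\le C_{d,\beta}\Big[\frac1\theta\Big(p+\sup_t\int(\cosh\theta K(t,z)-1)\,d\nu\Big)+b+2^{-\beta p/2}\Big].$$

*Proof.* Since $e^x-1-x\le2(\cosh x-1)$, Jensen's inequality gives
$$\mathbb E\max_{l\le m}\Big|\int g_l\,d\tilde N\Big|\le\frac1\theta\Big(\log2m+2\max_l\int(\cosh\theta g_l-1)\,d\nu\Big).\tag{8}$$
Let $\pi_kt$ be the lower corner of the cube of side $2^{-k}$ containing $t$. Then (8) handles $\max_t|Y_{\pi_pt}|$.

Put $r_k=2^{-\beta k}$. Let $\kappa(t,z)$ be the first $k\ge p$ with $o_k>r_k$, or $\infty$ if there is none. In $L^2(\nu)$,
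$$K(t)-K(\pi_pt)=\sum_{k\ge p}\Big[\big(K(\pi_{k+1}t)-K(\pi_kt)\big)\mathbf 1_{\{\kappa>k\}}+\big(K(t)-K(\pi_kt)\big)\mathbf 1_{\{\kappa=k\}}\Big].$$
As $t$ varies, the first term ranges over at most $2^{d(k+1)}$ functions. Each is bounded by $r_k$ and has $L^2$ norm at most $r_k^2$. By (8) with $\theta=1/r_k$, they contribute at most $Ckr_k$.

The second term is bounded by $b_k\mathbf 1_{\{o_k>r_k\}}$, where $b_p=2b$ and $b_k=r_{k-1}$ for $k>p$. Since $\nu(o_k>r_k)\le r_k^2$,
$$\mathbb P\big(\max_tN(o_k(t,\cdot)>r_k)\ge m\big)\le2^{dk-2\beta km}.$$
This maximum has mean bounded in $k$, so the second term contributes at most $Cb_k$. Summing over $k$ completes the proof. ∎

The second lemma is a form of the inequality of Hoffmann-Jørgensen (1974).

**Lemma 3.** *Let $Y$ be a symmetric infinitely divisible vector in a finite-dimensional normed space, with Lévy measure carried by the ball of radius $b$. Then, for $q\ge0$ and integers $k\ge1$,*
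$$\mathbb P(|Y|>k(q+b))\le\big(2\,\mathbb P(|Y|>q)\big)^k.$$

*Proof.* Realise $Y$ at time one of a Lévy process. Stop the process each time its displacement since the previous stop exceeds $q$. Each displacement is at most $q+b$, so the event on the left requires $k$ stops before time one. Now apply the strong Markov property and Lévy's inequality. ∎

*Proof of Theorem 4.* Constants may depend on $f$, $d$ and $\rho$. By Theorem 3, the first assertion amounts to showing that (7) is equivalent to $\|X\|<\infty$ a.s.

**Step 1: cutting off the pulses.** Fix a Lipschitz function $\chi$ with $\mathbf 1_{\{|x|\le1/2\}}\le\chi\le\mathbf 1_{\{|x|\le1\}}$, and put $f_\lambda(x)=f(x)\chi(x/\sqrt\lambda)$. Both $f_\lambda$ and $f-f_\lambda$ satisfy (5), uniformly in $\lambda\ge1$.

Consider any collection of pulses with $\lambda<\ell_{j+1}$ and any of these three shapes. By (5),
$$\int o_k^2\,d\nu\le C(\ell_{j+1}2^{-k})^\alpha\qquad\text{when }\sqrt d\,\ell_{j+1}2^{-k}\le1.$$
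So Lemma 2 applies with $\beta=\alpha/8$ and $p=p_j=C_02^j$, for a large integer $C_0$.

Taking $\theta=1$ shows that the pulses with $\lambda<\ell_0$ give a field of finite expected norm. The field formed from block $j$ with shape $f-f_\lambda$ has jumps and variance at most $C\ell_j^{-1/2}$. Taking $\theta=\ell_j^{1/4}$ bounds its expected norm by $C(2^j\ell_j^{-1/4}+2^{-\beta p_j/2})$, which is summable.

We may therefore assume that $\lambda\ge\ell_0$, and replace $f$ by $f_\lambda$. A pulse now vanishes at distance more than $\lambda^{-1/2}$ from its centre.

**Step 2: sufficiency.** Assume (7). Call a pulse in block $j$ *short* if $|u|\le H_j$, and *tall* otherwise. By Lemma 2 with $\theta=2^j/\Gamma_j$, the short pulses of block $j$ contribute an expected norm of at most
$$C(\Gamma_j+H_j+2^{-\beta p_j/2}).$$
Here we used $\cosh(ax)-1\le a^2(\cosh x-1)$ for $|a|\le1$. If $\Gamma_j=0$, there are no short pulses. These bounds are summable.

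Let $\mathcal T_j$ be the set of tall pairs $(u,\lambda)$ in block $j$, so that $\rho(\mathcal T_j)\le n_j$. The compensator of all tall pulses is at most $C\sum n_j\ell_j^{-1/2}<\infty$. It remains to bound the sum of their absolute values.

Define
$$V_i=2^{-i}+\sup\Big\{\sum_{k<m}H(j_k,j_{k+1}):\ i\le j_0<\dots<j_m\Big\}.$$
Since $H\le1$, if one $V_i$ were infinite then all would be. Concatenating finite sequences would then contradict (7). So the numbers $a_i=V_i-V_{i+1}$ satisfy
$$a_i\ge2^{-i-1},\qquad\sum_i a_i<\infty,\qquad H(i,j)\le V_i-V_j.$$

Let $\mathcal D_i$ consist of the pairs that lie in some block $j\ge i$ and have $|u|>2(V_i-V_{j+1})$. We claim that
$$\rho(\mathcal D_i)\le C(i+1)n_i.\tag{9}$$
For $v$ an integer power of two, consider the $j\ge i$ with $v/2<V_i-V_{j+1}\le v$. For these $j$, the sets $\{|u|>v,\ \ell_i\le\lambda<\ell_{j+1}\}$ are nested and have measure at most $n_i$. Their union contains the part of $\mathcal D_i$ in these blocks. Only $O(i+1)$ values of $v$ occur, because $2^{-i-1}\le V_i-V_{j+1}\le V_0$. This proves (9).

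Next, every tall pair satisfies
$$|u|\le\mathbf 1_{\mathcal D_0}+2\sum_ma_m\mathbf 1_{\mathcal T_m\cup\mathcal D_{m+1}}.\tag{10}$$
This is clear on $\mathcal D_0$. For a pair in $\mathcal T_j\setminus\mathcal D_0$, take the largest $i\le j$ for which it lies outside $\mathcal D_i$. Then $|u|\le2(a_i+\dots+a_j)$, and the pair lies in $\mathcal D_{m+1}$ for $i\le m<j$. This gives (10).

Pulses from $\mathcal T_m\cup\mathcal D_{m+1}$ have radius at most $\ell_m^{-1/2}$. By (9), their intensity per unit volume is at most $C(m+1)\ell_m^{1/8}$. Let $M_m$ be the largest number of them that cover one point of $U$. Counting pairs of overlapping pulses gives
$$\mathbb EM_m\le1+C(m+1)^2\ell_m^{1/4}\ell_m^{-d/2}\le C.$$
By (10), the absolute sum of the tall pulses has expected norm at most $C\rho(\mathcal D_0)+C\sum a_m<\infty$. Hence $\mathbb E\|X\|<\infty$.

**Step 3: excursions inside a given set.** The field $\hat X$ has the same form as $X$, with $\rho$ replaced by its sum with its reflection in $u$. Fix $i<j$ with $i$ large. We consider two choices of a symmetric field $Y$ and a level $a\ge0$.

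(A) $Y$ is the part of $\hat X$ formed from blocks $i,\dots,j-1$, and $a=c_0H(i,j)/2$, assumed positive. Here $c_0>0$ is chosen so that $|f|\ge c_0$ on a bounded set $\Phi$ of positive measure.

(B) $j=i+1$, and $Y$ is the part of $\hat X$ formed from the short pulses of block $i$. The level $a=q_i$ is the largest number with $\mathbb P(Y_0\ge q_i)\ge\ell_i^{-1/4}$.

We claim that in both cases, for every Borel $B\subset U$ with $|B|\ge\ell_i^{-1/32}$,
$$\mathbb P\big(|B\cap\{Y\ge a\}|\ge\ell_j^{-d-1}\big)\ge3/4.\tag{11}$$

Put $r=2\ell_i^{-1/2}$. We construct a stationary field $I\ge0$ that vanishes where $Y<a$, and whose values at points more than $r$ apart are independent. With $m=\mathbb EI_0>0$, it will satisfy
$$\int_{|s|\le r}\mathbb E(I_0I_s)\,ds\le C\ell_i^{-1/16}m^2,\qquad\mathbb EI_0^2\le C\ell_j^dm^2.\tag{12}$$

In case (B), take $I=\mathbf 1_{\{Y\ge a\}}$. Then $\mathbb E(I_0I_s)\le m$ and $m\ge\ell_i^{-1/4}$, which give (12).

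In case (A), the pulses of $Y$ with $|u|>H(i,j)/2$ have finite intensity greater than $n_i$ per unit volume. Mark them independently, with a fixed probability, so that the marked ones have intensity $n_i$. Put
$$J_t=\sum_{\text{marked}}\lambda^d\,\mathbf 1_\Phi(\lambda(t-x)),\qquad I=J\,\mathbf 1_{\{Y\ge a\}}.$$
For large $i$ we have $f_\lambda=f$ on $\Phi$. A pulse counted in $J_0$ contributes at least $a$ to $Y_0$ for one of its two signs. Also $\mathbb P(Y_0\ge0)\ge1/2$. The Mecke formula therefore gives $m\ge n_i|\Phi|/4$. The Poisson covariance formula gives
$$\int_{|s|\le r}\mathbb E(J_0J_s)\,ds\le C(n_i+r^dn_i^2),\qquad\mathbb EJ_0^2\le C(n_i\ell_j^d+n_i^2).$$
So (12) holds in this case too.

By (12) and Chebyshev's inequality, $\int_BI\ge m|B|/2$ except with probability at most $C\ell_i^{-1/32}$. By Markov's inequality, $\int_BI^2\le10C\ell_j^dm^2|B|$ except with probability at most $1/10$. When both bounds hold, the Cauchy–Schwarz inequality gives
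$$|B\cap\{I>0\}|\ge\frac{|B|}{40C\ell_j^d}\ge\ell_j^{-d-1}.$$
This proves (11).

**Step 4: necessity.** Suppose that $\|X\|<\infty$ a.s. Choose $q$ with $\mathbb P(\|\hat X\|>q)\le1/4$. Lemma 3, applied to finitely many sampled points at a time, gives $\mathbb E\|\hat X\|<\infty$.

Fix an integer $L$ with $2^L\ge32(d+1)$. Take pairs $(Y_k,a_k)$ as in Step 3, on index intervals $[i_k,j_k)$ with $i_1$ large and $i_{k+1}\ge j_k+L$. The $Y_k$ are independent. Put $\eta_k=\ell_{i_k}^{-1/32}$, so that $\eta_{k+1}\le\min(\ell_{j_k}^{-d-1},\eta_k/2)$.

Start with $B_1=U$. Given $B_k$ with $|B_k|\ge\eta_k$, define
$$g_k(y)=\max\{v:|B_k\cap\{y\ge v\}|\ge\eta_{k+1}\},\qquad B_{k+1}=B_k\cap\{Y_k\ge g_k(Y_k)\}.$$
Comparison with a median of $Y_k$ on $B_k$ shows that $g_k(Y_k)+g_k(-Y_k)\ge0$. The set $B_k$ is independent of $Y_k$. Applying (11) to $Y_k$ and $-Y_k$, we see that this sum is at least $2a_k$ with probability at least $1/2$. Both terms are integrable, being bounded by $\|Y_k\|$. By symmetry, $\mathbb Eg_k(Y_k)\ge a_k/2$.

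On $B_{n+1}$ we have $\sum_{k\le n}Y_k\ge\sum_{k\le n}g_k(Y_k)$. By Jensen's inequality,
$$\frac12\sum_{k\le n}a_k\le\mathbb E\Big\|\sum_{k\le n}Y_k\Big\|\le\mathbb E\|\hat X\|.$$
Apart from finitely many terms, any sequence of consecutive index intervals splits into $L+1$ subsequences with the required spacing. Case (A) therefore gives the second condition in (7), and in particular $\sum H_j<\infty$. Case (B) gives $\sum q_j<\infty$.

It remains to bound $\Gamma_j$. If $H_j=0$ then $\Gamma_j=0$. Otherwise let $Y$ be the field of case (B) for block $j$, and put $p=2^j$ and $\theta=p/(8(q_j+H_j))$. Since $\mathbb P(|Y_0|>q_j)\le2e^{-p/4}$, Lemma 3 gives, for large $j$,
$$\mathbb Ee^{\theta Y_0}\le\sum_{k\ge0}e^{(k+1)p/8}(4e^{-p/4})^k\le e^p.$$
The Lévy–Khinchine formula then yields
$$2|\Phi|\int_{\text{block }j,\ |u|\le H_j}\big(\cosh(c_0\theta u)-1\big)\lambda^{-d}\,d\rho\le p.$$
By convexity, $\Gamma_j\le C(q_j+H_j)$. Hence $\sum\Gamma_j<\infty$, and (7) holds.

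**Step 5: the last assertion.** Case (I) implies (1). Conversely, suppose that $\rho(|u|\ge\epsilon)<\infty$. For the restriction of $\rho$ to $\{|u|\ge\epsilon\}$, both $H(i,j)$ and $\Gamma_i$ vanish when $i$ is large. So $X-X^\epsilon$ is a.s. bounded on $U$. Then (1) makes $X$ bounded on $U$ with positive probability, which excludes case (II). ∎

**Remark 3.** Theorem 3 allows every locally bounded kernel, but the explicit test covers only the dilation families (6). We do not know a comparable test for an arbitrary stationary kernel.
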